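# Largest Entries of Sample Correlation Matrices from Arbitrary Normal Populations: The Sharp First-Order Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, how far the largest sample correlation of a normal population can exceed the largest population correlation $\rho$. The dimension $p$ and the sample size $n$ tend to infinity with $\log p=o(n)$, and the correlation matrix is arbitrary. We prove that, with probability tending to one, the excess is at most $[c(\rho)+o(1)]\sqrt{(\log p)/n}$, where $c(\rho)=2(1-\rho)\sqrt{1+2\rho}$. For fixed $0<\rho<1$ this constant is best possible. It is strictly smaller than the constant given by the union bound and strictly larger than that of the equi-correlated population. It is attained by about $p^{\rho^2/(1+2\rho)}$ independent equi-correlated groups, and any population attaining it contains nearly equi-correlated groups of essentially the same number and size. The same constant is the exact minimax detection boundary, among all tests, for the hypothesis that no correlation exceeds $\rho$. The proofs combine an information inequality for Gaussian maxima with an analysis of the closest pairs of a spherical code.

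**Keywords:** maximum sample correlation, least favourable population, minimax testing, spherical code, mutual information.

**MSC(2020):** Primary 62H20, 62H15; Secondary 60G15, 62C20.

## 1 Introduction

The largest entry of a sample correlation matrix is a basic tool for finding dependence among many variables. Because it is selected from many candidates, it tends to overstate the largest correlation in the population. This paper finds the worst possible size of the overstatement for normal data.

Let $X_1,\dots,X_n$ be independent observations from $N_p(\mu,\mathbf\Sigma)$, with $X_k=(x_{k1},\dots,x_{kp})'$. The matrix $\mathbf\Sigma$ has positive diagonal entries and may be singular. Its correlation matrix is $\mathbf R=(r_{ij})$. With $\bar x_i=n^{-1}\sum_kx_{ki}$, set

$$\hat r_{ij}=\frac{\sum_{k}(x_{ki}-\bar x_i)(x_{kj}-\bar x_j)}{\sqrt{\sum_{k}(x_{ki}-\bar x_i)^2}\sqrt{\sum_{k}(x_{kj}-\bar x_j)^2}},$$

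$$L_n=\max_{i<j}\hat r_{ij},\qquad \rho(\mathbf R)=\max_{i<j}r_{ij},\qquad \delta_n=\sqrt{\frac{\log p}{n}}.$$

For independent variables, Jiang [15] obtained a Gumbel limit for $\max_{i<j}|\hat r_{ij}|$. Zhou [21], Liu *et al.* [19], Cai and Jiang [3] and Shao and Zhou [20] weakened the assumptions on the moments and the dimension. In that case $L_n/\delta_n\to2$ in probability.

Under strong dependence, explicit results concern particular models. Fan and Jiang [8] treated the equi-correlated population, in which $r_{ij}=\rho$ for all $i\ne j$. For fixed $\rho\in(0,1)$ and $\log p=o(n^{1/3})$, their limit theorem implies

$$\frac{L_n-\rho}{\delta_n}\to2(1-\rho)\sqrt{1+2\rho-\rho^2}\quad\text{in probability}.\tag{1.1}$$

Heiny *et al.* [12] extended this work to non-normal variables, and Jiang and Pham [16] studied autoregressive populations. Gaussian approximation theorems [5, 6] allow general dependence, but they leave a Gaussian maximum to be evaluated. Fan and Jiang [8, Section 2.2] raised the problem of other matrices $\mathbf R$ and expected that good results would require some structure.

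For arbitrary $\mathbf R$ with $\rho(\mathbf R)=\rho$, the natural estimate is the union bound. There are fewer than $p^2$ entries, and those that compete for the maximum have standard deviation about $(1-\rho^2)/\sqrt n$. Hence

$$\frac{L_n-\rho}{\delta_n}\le2(1-\rho^2)+o_p(1)=2(1-\rho)\sqrt{1+2\rho+\rho^2}+o_p(1).\tag{1.2}$$

One might expect (1.1) to be the worst case, since there every $r_{ij}$ is as large as allowed. One might also expect some population to attain (1.2). We show that neither is true. The sharp constant over all normal populations is

$$c(\rho)=2(1-\rho)\sqrt{1+2\rho}.\tag{1.3}$$

The reason is geometric. If very many pairs share the largest correlation, they must also share common factors, and these factors make their sampling errors dependent.

The question matters in testing whether any correlation exceeds a given threshold. Bastian *et al.* [1] studied such hypotheses for dependence measures estimated by $U$-statistics. They showed for several measures that $\delta_n$ is the optimal separation rate, without identifying the constant. For correlations of normal populations we prove that (1.3) is the optimal constant among all tests.

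We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean norms and inner products; for matrices these are the Frobenius ones. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy. "With high probability" means with probability tending to one. The constant $C$ does not depend on $n$ and may change between appearances.

Section 2 contains the results, a discussion and the statistical application. Section 3 contains the proofs.

## 2 Main results and discussions

Throughout the paper we assume

$$p=p_n\to\infty\quad\text{and}\quad\log p=o(n).\tag{2.1}$$

The second condition says exactly that $\delta_n\to0$. Both $\rho(\mathbf R)$ and $L_n$ are at least $-1/(p-1)$, so $c(\cdot)$ is defined at these points.

### 2.1 Main results

The first theorem needs no assumption on the population beyond normality.

**THEOREM 2.1** *Assume (2.1). For every $\epsilon>0$,*

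$$\sup_{\mu,\mathbf\Sigma}P\Big(L_n>\rho(\mathbf R)+\big[c(\rho(\mathbf R))+\epsilon\big]\delta_n\Big)\to0.$$

To describe a least favourable population, fix $\rho\in(0,1)$ and put

$$\kappa=\frac{\rho^2}{1+2\rho},\qquad K=\lfloor p^\kappa\rfloor,\qquad N=\Big\lfloor\frac p{2K}\Big\rfloor.$$

Let $\mathbf R_\rho$ be block diagonal, with $K$ blocks of order $2N$ whose off-diagonal entries equal $\rho$, and an identity block for the remaining variables.

**THEOREM 2.2** *Assume (2.1), fix $\rho\in(0,1)$ and let $\mathbf R=\mathbf R_\rho$. Then $(L_n-\rho)/\delta_n\to c(\rho)$ in probability.*

Nearly equi-correlated groups must appear in every extremal population.

**THEOREM 2.3** *Assume (2.1). Suppose $\mathbf R=\mathbf R_n$ satisfies $\rho(\mathbf R_n)\to\rho\in(0,1)$ and $(L_n-\rho(\mathbf R_n))/\delta_n\to c(\rho)$ in probability. Let $0<\epsilon<1/2$. For all large $n$ there are at least $p^\kappa$ disjoint groups of $\lceil p^{1-\kappa-\epsilon}\rceil$ variables such that, in each group, the average of $|r_{ij}-\rho|$ over $i\ne j$ is at most $\epsilon$.*

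This necessary condition is not sufficient, as (1.1) shows.

### 2.2 Discussions

For $\rho\in(0,1)$ we use the notation

$$t=1-\rho,\qquad s=\frac{2\rho^2}{(1+\rho)^2}<\frac12.$$

Then $c(\rho)=(1-\rho^2)\sqrt{4-2s}$ and $\kappa=s/(2-s)$.

**1.** The following heuristic explains the constant. In an equi-correlated group, a fraction $s$ of the variance of each $\hat r_{ij}$ is common to all pairs. With $p^a$ groups, one can first choose the best group and then the best of its $p^{2-2a}$ pairs. In units of $(1-\rho^2)\delta_n$ this gains

$$\sqrt{2as}+\sqrt{4(1-a)(1-s)},$$

as in Derrida's generalized random energy model [7]. The value at $a=0$ gives (1.1). The maximum is $\sqrt{4-2s}$, attained at $a=\kappa$. The main work of the paper is to prove that no other arrangement gains more.

**2.** Theorems 2.1 and 2.2, and Theorem 2.4 and Corollary 2.1 below, remain true for $\max|\hat r_{ij}|$ and $\max|r_{ij}|$. For the upper bounds, apply Theorem 2.1 to the $2p$-dimensional observations $(X_k,-X_k)$. The lower bounds use the same populations as before.

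**3.** Our results are of first order. We do not determine the second-order term of the worst-case quantile. We also do not treat the largest sample covariance, for which Lemma 3.5 would need a substitute.

**4.** *Methodology of the proofs.* Write $r_{ij}=\langle u_i,u_j\rangle$ with unit vectors $u_i$. Only pairs with $r_{ij}$ near $\rho(\mathbf R)$ matter. They form the graph of nearly closest pairs of the spherical code $\{u_i\}$.

a) We reduce $L_n$ to the maximum of a Gaussian field on the edges of this graph (Lemma 3.1).

b) We improve the union bound whenever two random edges have correlated field values but small mutual information (Proposition 3.1).

c) We obtain such edges from a random walk on the graph. If its second step spreads much more than its first, the mutual information is small. Otherwise many vertices have common neighbours, and the separation of the code forces a large correlation (Lemmas 3.4 and 3.5). The resulting bound is largest when the second step does not spread at all, which is what happens for blocks.

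### 2.3 An application to a high-dimensional test

Fix $\rho\in(0,1)$ and $b>0$, and consider

$$H_0:\ \rho(\mathbf R)\le\rho\qquad\text{vs}\qquad H_1:\ \rho(\mathbf R)\ge\rho+b\delta_n.$$

The risk of a test is the sum of its largest type I and type II error probabilities over all normal populations in the two hypotheses.

**THEOREM 2.4** *Assume (2.1) and fix $\rho\in(0,1)$.*

*(i) If $b>c(\rho)$, the test that rejects when $L_n>\rho+\frac12[b+c(\rho)]\delta_n$ has risk tending to $0$.*

*(ii) If $b<c(\rho)$, the infimum of the risk over all tests tends to $1$.*

Bonferroni and Gumbel calibrations use the threshold $\rho+[2(1-\rho^2)+o(1)]\delta_n$. By Theorem 2.1 their type I error tends to zero uniformly over $H_0$, whatever the nominal level. They miss a single correlated pair when $c(\rho)<b<2(1-\rho^2)$, although this range is uniformly detectable.

We also obtain the sharp constant for estimating the largest correlation.

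**COROLLARY 2.1** *Assume (2.1) and let $\epsilon>0$. The estimator $\tilde\rho=L_n-\frac12c(L_n)\delta_n$ satisfies*

$$\sup_{\mu,\mathbf\Sigma}P\Big(|\tilde\rho-\rho(\mathbf R)|>\big[\tfrac12c(\rho(\mathbf R))+\epsilon\big]\delta_n\Big)\to0.$$

*For each fixed $\rho\in(0,1)$, every sequence of estimators $\check\rho$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mu,\mathbf\Sigma:\,|\rho(\mathbf R)-\rho|\le\epsilon}P\Big(|\check\rho-\rho(\mathbf R)|>\big[\tfrac12c(\rho)-\epsilon\big]\delta_n\Big)\ge\frac12.$$

## 3 Proofs

Put $\ell=\log p$. To prove a statement uniformly in the population, it suffices to prove it along an arbitrary sequence of populations. We usually omit the index $n$.

### 3.1 A reduction for sample correlation matrices

By invariance, take $\mu=0$ and $\mathbf\Sigma=\mathbf R$. Choose unit vectors $u_i\in\mathbb R^p$ with $\langle u_i,u_j\rangle=r_{ij}$, and write $x_{ki}=\langle u_i,g_k\rangle$ with independent standard normal vectors $g_k$. For a pair $e=\{i,j\}$, let $r_e=r_{ij}$ and

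$$A_e=\tfrac12(u_iu_j'+u_ju_i')-\tfrac{r_e}2(u_iu_i'+u_ju_j'),$$

$$T_e=\frac1{\sqrt n}\sum_{k=1}^ng_k'A_eg_k,\qquad Z_e=\sqrt2\,\langle A_e,G\rangle,$$

where $G$ is a standard normal vector in the Euclidean space of symmetric matrices. Apart from zeros, the eigenvalues of $A_e$ are $\pm(1-r_e^2)/2$. Thus $(T_e)$ and $(Z_e)$ are centered, have the same covariances, and have variances $(1-r_e^2)^2$.

**LEMMA 3.1** *(i) There is a constant $C_0$ such that $\max_e|T_e|\le C_0\sqrt\ell$ with high probability. Moreover,*

$$\max_e|\hat r_e-r_e-n^{-1/2}T_e|=O_p(\delta_n^2).$$

*(ii) For any nonempty deterministic set $\mathcal E$ of pairs,*

$$\max_{e\in\mathcal E}T_e=E\max_{e\in\mathcal E}Z_e+o_p(\sqrt\ell).$$

**Proof.** (i) By Bernstein's inequality and a union bound, with high probability $|n^{-1}\sum_kx_{ki}x_{kj}-r_{ij}|\le C\delta_n$ and $|\bar x_i|\le C\delta_n$ for all $i,j$. This bounds $T_e$, and a Taylor expansion of $\hat r_{ij}$ gives the second assertion.

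(ii) We use Lindeberg's method with a smooth maximum, as in [4]. Fix $B\ge1$. Put $\beta=B\sqrt\ell$, $\psi(x)=x^2/(1+x^2)$ and

$$F(y)=\frac1\beta\log\sum_{e\in\mathcal E}\exp(\beta y_e),\qquad f(y)=\psi\Big(\frac{F(y)-E\max_{\mathcal E}Z_e}{\sqrt\ell}\Big).$$

Then $0\le F(y)-\max_{\mathcal E}y_e\le2\sqrt\ell/B$.

Replace the summands $(g_k'A_eg_k)_e$ one at a time by independent copies of $(Z_e)_e$. At a given step, let $Y$ be either of the two exchanged summands and $W$ the normalized sum of the others. Write $[\cdot]_\theta$ for the average over $e$ with weights proportional to $\exp(\beta W_e+\beta\theta Y_e)$. The $j$th derivative of $\theta\mapsto F(W+\theta Y)$ is $\beta^{j-1}$ times the $j$th cumulant of $Y_e$ under these weights. Hence, for $0\le\theta\le n^{-1/2}$,

$$\Big|\frac{d^3}{d\theta^3}f(W+\theta Y)\Big|\le CB^2\sqrt\ell\,\big[|Y_e|^3\big]_\theta.$$

Jensen's inequality, applied to the normalizing constant, gives

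$$\big[|Y_e|^3\big]_\theta\le\big[|Y_e|^3\exp(B\delta_n|Y_e|)\big]_0\,\big[\exp(B\delta_n|Y_e|)\big]_0.$$

The weights in $[\cdot]_0$ are independent of $Y$, the $Y_e$ are uniformly sub-exponential, and $B\delta_n\to0$. By the Cauchy–Schwarz inequality, the right side has expectation at most $C$ for large $n$. Summing the $n$ Taylor remainders yields $|Ef(T)-Ef(Z)|\le CB^2\delta_n$. Since $\operatorname{Var}(\max_{\mathcal E}Z_e)\le1$,

$$\limsup_{n\to\infty}E\psi\Big(\frac{\max_{\mathcal E}T_e-E\max_{\mathcal E}Z_e}{\sqrt\ell}\Big)\le\frac CB.$$

Let $B\to\infty$. ∎

For a fixed pair $e$ with $r_e=\rho(\mathbf R)$ we have $T_e=O_p(1)$. Part (i) therefore gives, uniformly in the population,

$$L_n\ge\rho(\mathbf R)-o_p(\delta_n).\tag{3.1}$$

### 3.2 Some technical tools

We use two facts due to Föllmer [9]; see Lehec [18]. Let $\gamma$ be the standard normal law on a Euclidean space.

**(F1)** If $D(\lambda\|\gamma)<\infty$, then on some filtered probability space there are a Brownian motion $B$ and an adapted drift $b$ such that $B_1+\int_0^1b_\tau\,d\tau$ has law $\lambda$ and $E\int_0^1|b_\tau|^2d\tau=2D(\lambda\|\gamma)$.

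**(F2)** For any Brownian motion $B$ and adapted drift $b$, the law $\lambda$ of $B_1+\int_0^1b_\tau\,d\tau$ satisfies $2D(\lambda\|\gamma)\le E\int_0^1|b_\tau|^2d\tau$.

Let $e$ be a random element of a finite set. For a vector $X$ that is a function of $e$, define $\mathcal J(X)=I(e;X+g)$, where $g\sim\gamma$ is independent of $e$. Comparisons between Gaussian suprema and the Gaussian channel are developed in [13, 14], and the next lemma is in the same spirit.

**LEMMA 3.2** *Let $Y$ be a random vector with $\mathcal K:=E\,D\big(\mathrm{law}(Y\mid e)\,\|\,N(X,\mathbf I)\big)<\infty$. For $0<\alpha<1$,*

$$I(e;Y)\le\mathcal J(X/\alpha)+\frac{\mathcal K}{1-\alpha^2},\tag{3.2}$$

$$\mathcal J(X/\sqrt2)\le I(e;Y)+\mathcal K.\tag{3.3}$$

**Proof.** Apply (F1) conditionally on $e$. We may write $Y=X+B_1+V$, where $B$ is independent of $e$, $V=\int_0^1b_\tau\,d\tau$ and $E\int_0^1|b_\tau|^2d\tau=2\mathcal K$. Let $\tilde B$ be a Brownian motion independent of all these objects, and put $\bar\alpha=\sqrt{1-\alpha^2}$. Then $B^{(1)}=\alpha B+\bar\alpha\tilde B$ and $B^{(2)}=\bar\alpha B-\alpha\tilde B$ are independent Brownian motions. We have $Y=\alpha Y_1+\bar\alpha Y_2$, where

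$$Y_1=X/\alpha+B^{(1)}_1,\qquad Y_2=B_1^{(2)}+V/\bar\alpha.$$

By the chain rule,

$$I(e;Y)\le I(e;Y_1)+I(e;Y_2\mid Y_1)\le\mathcal J(X/\alpha)+I\big((e,B_1^{(1)});Y_2\big).$$

The last term is at most the relative entropy of $(e,B^{(1)}_1,Y_2)$ with respect to $\mathrm{law}(e)\otimes\gamma\otimes\gamma$. Apply (F2), given $e$, to $(B^{(1)},B^{(2)})$ with drift $(0,b/\bar\alpha)$. It bounds this relative entropy by $\mathcal K/\bar\alpha^2$, which proves (3.2).

Next let $Y_3=\tilde B_1-V$. Then $(Y+Y_3)/\sqrt2$ is $X/\sqrt2$ plus a standard normal vector independent of $e$. Therefore

$$\mathcal J(X/\sqrt2)\le I(e;Y)+I\big((e,Y,V);Y_3\big)\le I(e;Y)+\tfrac12E|V|^2.$$

Since $E|V|^2\le2\mathcal K$, this proves (3.3). ∎

**Proposition 3.1** *Let $(h_e)_{e\in\mathcal E}$ be finitely many unit vectors, $G\sim\gamma$, and $M(G)=\max_e\langle h_e,G\rangle$. Let $\pi_0$ be the law of the maximizing index $e^*(G)$, with ties broken by a fixed rule. Let $(e,e')$ be an exchangeable pair whose marginal law $\pi$ satisfies $\pi\le\Lambda\pi_0$, and put $S=E\langle h_e,h_{e'}\rangle$. For every $w>0$,*

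$$EM(G)\le\sqrt{2\Big(\frac{H(e)+wI(e;e')}{1+w}+\log\Lambda\Big)\big(1+w(1-S)\big)}+\sqrt{2\log\Lambda}.$$

**Proof.** *Step 1.* We show that, for $\theta>0$,

$$\mathcal J(\theta h_e)\le I(e;e')+\tfrac12\theta^2(1-S).\tag{3.4}$$

Take $X=\sqrt2\theta h_e$, $X'=\sqrt2\theta h_{e'}$ and $Y=(X+X')/2+g$, with $g$ independent of $(e,e')$. The chain rule for relative entropy gives

$$I(e';Y\mid e)+\mathcal K=\tfrac18E|X-X'|^2=\tfrac12\theta^2(1-S).$$

By exchangeability, $I(e;Y)=I(e';Y)\le I(e;e')+I(e';Y\mid e)$. Now (3.3) yields (3.4).

*Step 2.* Let $\tilde G$ have density $\pi(e^*)/\pi_0(e^*)$ with respect to $\gamma$. Its relative entropy is at most $\log\Lambda$, and $e^*(\tilde G)$ has law $\pi$. In this step we take $e=e^*(\tilde G)$. Put $\alpha^2=1/(1+w)$ and, for $\beta>0$, let $Y=\tilde G$ and $X=\alpha^2\beta h_e$. Then

$$\mathcal K\le I(e;\tilde G)+\log\Lambda-\alpha^2\beta\,EM(\tilde G)+\tfrac12\alpha^4\beta^2.$$

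Substitute this into (3.2) and rearrange to get

$$\beta\,EM(\tilde G)\le I(e;\tilde G)+w\,\mathcal J(\alpha\beta h_e)+(1+w)\log\Lambda+\tfrac12\alpha^2\beta^2.$$

By (3.4), the right side is at most

$$H(e)+wI(e;e')+(1+w)\log\Lambda+\frac{\beta^2}2\cdot\frac{1+w(1-S)}{1+w}.$$

Divide by $\beta$ and optimize over $\beta$. Finally, $M$ is 1-Lipschitz, so (F1) gives $EM(G)\le EM(\tilde G)+\sqrt{2\log\Lambda}$. ∎

### 3.3 A proposition on the closest pairs of a spherical code

In this section $\rho\in(0,1)$ is fixed. The unit vectors $u_1,\dots,u_p$ and the nonempty set of pairs $\mathcal E$ satisfy

$$\max_{i\ne j}\langle u_i,u_j\rangle\le\rho+o(1),\qquad\max_{e\in\mathcal E}|r_e-\rho|=o(1).\tag{3.5}$$

For $e\in\mathcal E$, let $h_e=\sqrt2A_e/(1-r_e^2)$. This is a unit vector.

**Proposition 3.2** *Under (3.5),*

$$\limsup_{n\to\infty}\ \ell^{-1/2}E\max_{e\in\mathcal E}\langle h_e,G\rangle\le\sqrt{4-2s}.$$

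We need three lemmas. Regard a nonempty set $\mathcal F\subset\mathcal E$ as a bipartite graph on two copies $V_1,V_2$ of $\{1,\dots,p\}$: a pair $i<j$ joins $i\in V_1$ to $j\in V_2$. Discard isolated vertices, and write $u(v)$ for the vector attached to a vertex $v$. Let $v_0,v_1,\dots$ be the stationary simple random walk on this graph. Its transition kernel is $Q$ and its stationary law is $\nu(v)=\deg(v)/(2|\mathcal F|)$.

Call the sequence $\mathcal F=\mathcal F_n$ *regular* if there are numbers $x_1,x_2,y,z_1,z_2$ such that, given $v_0\in V_\sigma$,

$$\langle u(v_0),u(v_2)\rangle\to x_\sigma,\qquad\langle u(v_0),u(v_3)\rangle\to y,\qquad\langle u(v_0),u(v_4)\rangle\to z_\sigma$$

in probability, for $\sigma=1,2$. The first lemma uses an energy increment argument, as in weak regularity lemmas [10].

**LEMMA 3.3** *Along a subsequence, any nonempty $\mathcal F\subset\mathcal E$ contains a regular subset with at least $|\mathcal F|/\ell$ elements.*

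**Proof.** Fix $\sigma$, and let $(v,v')$ be a uniform edge with $v\in V_\sigma$. Let $f$ map vertices to the unit ball. Call $f$ *flat from side $\sigma$* if there is a map $\bar f$ from $V_\sigma$ to the unit ball such that

$$\epsilon_n:=\sup_\zeta E\big|\langle\zeta(v),f(v')-\bar f(v)\rangle\big|\to0.$$

The supremum is over all maps $\zeta$ from $V_\sigma$ to the unit ball. Flatness persists, with the same $\bar f$, on any nonempty subset of edges of relative size at least $\sqrt{\epsilon_n}$.

We claim that, for any integers $J=J_n\to\infty$, the map $f$ is flat on some subset of relative size at least $2^{-J}$. Define labels $\lambda_k\in\{\pm1\}^k$ of the edges recursively, starting from a constant $\lambda_0$. Put $f_k=E[f(v')\mid v,\lambda_k]$. Choose a unit vector $\zeta_k=\zeta_k(v,\lambda_k)$ maximizing

$$E\big[\,|\langle\zeta_k,f(v')-f_k\rangle|\ \big|\ v,\lambda_k\big].$$

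Obtain $\lambda_{k+1}$ by appending to $\lambda_k$ the sign of this inner product. Conditioning on $(v,\lambda_{k+1})$ shows that

$$\theta_k:=E|\langle\zeta_k,f(v')-f_k\rangle|\le(E|f_{k+1}-f_k|^2)^{1/2}.$$

The $f_k$ form a martingale in the unit ball, so $\sum_k\theta_k^2\le1$. Hence $\theta_k\le J^{-1/2}$ for some $k<J$. By Markov's inequality, the values of $\lambda_k$ given which the expectation defining $\theta_k$ is at most $2J^{-1/2}$ have total probability at least $1/2$. One of them has probability at least $2^{-J}$. The edges with that label prove the claim.

Start from $u^{(0)}=u$ and apply the claim six times. This makes $u^{(0)},u^{(1)},u^{(2)}$ flat from both sides, where $u^{(j+1)}=\overline{u^{(j)}}$. Now consider the six edge functions $\langle u(v),u^{(j)}(v')\rangle$, for $j=1,2,3$ and both orientations. By the pigeonhole principle, on a further subset of relative size at least $J^{-6}$, each of them stays in an interval of length $2/J$. At each of these seven steps, let $J\to\infty$ so slowly that all earlier flatness is preserved and the relative size is at least $\ell^{-1/7}$.

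For the walk on the final graph, flatness and the Markov property give

$$E\big|\langle u(v_0),u^{(j)}(v_{i+1})-u^{(j+1)}(v_i)\rangle\big|\to0\qquad(i\ge0,\ j=0,1,2).$$

Thus $\langle u(v_0),u(v_k)\rangle=\langle u(v_0),u^{(k-1)}(v_1)\rangle+o_p(1)$ for $k=2,3,4$. Pass to a subsequence along which the six intervals converge to points. By reversibility, the limit for $k=3$ is the same on both sides. ∎

For the next two lemmas, let $\mathcal F$ be regular with $|\mathcal F|=p^{1+d+o(1)}$ and $d>1/2$. Define the symmetric function

$$\iota(v,v')=\frac1\ell\log\frac{Q^2(v,v')}{\nu(v')}.$$

The variable $\iota(v_0,v_2)$ lies in $[-2,2]$. Pass to a subsequence along which it converges in distribution, and let $a$ be the smallest point in the support of the limit. Since $P(\iota(v_0,v_2)<-\epsilon)\le p^{-\epsilon}$, we have $a\ge0$. Also,

$$\ell\,E\iota(v_0,v_2)=I(v_0;v_2)\le I(v_0;v_1)=2H(v_0)-\log(2|\mathcal F|).$$

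It follows that

$$(1+d+a-o(1))\ell\le2H(v_0)\le2\log(2p),\quad\text{and so}\quad d\le1-a.\tag{3.6}$$

The second lemma combines a count of common neighbours, in the spirit of [17], with the averaging argument behind the Johnson bound for codes [11].

**LEMMA 3.4** *Let $m\ge2$ be an integer such that*

$$(m-1)(1-a)<md,\tag{3.7}$$

*and put $k=m-1$. Then, for $\sigma=1,2$,*

$$\max\Big\{\rho^2,\ \rho-\frac tk\Big\}\le x_\sigma\le\rho,\qquad0\le\frac{x_1+x_2}2-y\le\frac{8t}{13k}.$$

**Proof.** *Step 1: $m$ neighbours do not determine a vertex.* Given $v_0$, choose independent uniform neighbours $v_1',\dots,v_m'$. By reversibility, the posterior probability of the true $v_0$ given these neighbours is

$$\Pi=\frac{Q(v_1',v_0)\prod_{j=2}^mQ(v_0,v_j')}{P(v_2',\dots,v_m'\mid v_1')}.$$

Fix $\epsilon>0$. Each of the following holds with high probability.

- All $m+1$ vertices have $\nu$-mass at least $p^{-1-\epsilon}$, and hence degree at least $p^{d-2\epsilon}$.
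- For $j\ge2$ we have $Q^2(v_1',v_j')\ge p^{a-\epsilon}\nu(v_j')$, because $(v_1',v_j')$ has the law of $(v_0,v_2)$.
- The denominator of $\Pi$ is at least $p^{-\epsilon}\prod_{j\ge2}Q^2(v_1',v_j')$. Indeed, this product sums to one over $v_2',\dots,v_m'$, so the inequality fails with probability at most $p^{-\epsilon}$.

Together they give $\Pi\le p^{(m-1)(1-a)-md+4m\epsilon}$. Taking $\epsilon$ small and using (3.7), we obtain $E\Pi\to0$.

Let $\hat u=E[u(v_0)\mid v_1',\dots,v_m']$. Two independent draws from the posterior lie on the same side of the graph, and they coincide with probability $E\Pi$. Hence (3.5) gives $E|\hat u|^2\le\rho+o(1)$. For any vector function $f$ on the vertices, put $\hat f=m^{-1}\sum_jf(v_j')$. Since $|\hat u|^2\ge2\langle\hat u,\hat f\rangle-|\hat f|^2$,

$$2E\langle u(v_0),\hat f\rangle-E|\hat f|^2\le\rho+o(1).\tag{3.8}$$

The same argument applies conditionally on the side of $v_0$.

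*Step 2: the bounds on $x_\sigma$.* Take $f=u$ in (3.8), given $v_0\notin V_\sigma$. This yields $2\rho-(1+kx_\sigma)/m\le\rho$, that is, $x_\sigma\ge\rho-t/k$. Since $v_2\ne v_0$ with high probability, $x_\sigma\le\rho$. Finally, given $v_1\notin V_\sigma$,

$$x_\sigma=\lim E|Qu(v_1)|^2\ge\lim\big(E\langle u(v_1),Qu(v_1)\rangle\big)^2=\rho^2.$$

*Step 3: the bounds on $y$.* The operator $Q$ is self-adjoint on $L^2(\nu;\mathbb R^p)$. Let $\omega$ be a limit point of the spectral measures of $u$. It is a probability measure on $[-1,1]$ with first three moments $\rho$, $(x_1+x_2)/2$ and $y$. Thus

$$\int(1-\lambda)\,d\omega=t,\qquad\frac{x_1+x_2}2-y=\int\lambda^2(1-\lambda)\,d\omega\ge0.$$

In terms of the inner product of $L^2(\nu;\mathbb R^p)$, the left side of (3.8) equals $2\langle u,Qf\rangle-m^{-1}\langle f,(1+kQ^2)f\rangle$. Choosing $f=mQ(1+kQ^2)^{-1}u$ gives $\int m\lambda^2/(1+k\lambda^2)\,d\omega\le\int\lambda\,d\omega$. Equivalently,

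$$\int\frac{\lambda(k\lambda-1)}{1+k\lambda^2}\,(1-\lambda)\,d\omega\le0.\tag{3.9}$$

Put $q_k=8/(13k)$ and $b_k=(k-3/13)/(k-1)$. Expanding both sides verifies that

$$(q_k-\lambda^2)(1+k\lambda^2)+(b_k+q_k)\lambda(k\lambda-1)=(1-\lambda)(q_k-b_k\lambda+k\lambda^2+k\lambda^3).$$

The cubic factor is nonnegative on $[-1,1]$. This is clear for $\lambda\le0$. For $\lambda>0$ and $k\ge3$, it follows from $b_k\le18/13<2\sqrt{kq_k}$. For $\lambda>0$ and $k=2$, the inequality $\lambda(\lambda-1/3)^2\ge0$ bounds the cubic below by $\frac4{13}-2\lambda+\frac{10}3\lambda^2$, which has negative discriminant. Therefore

$$\lambda^2\le q_k+(b_k+q_k)\frac{\lambda(k\lambda-1)}{1+k\lambda^2}\qquad(-1\le\lambda\le1).$$

Integrate against $(1-\lambda)\,d\omega$ and use (3.9). ∎

Now put $e=\{v_0,v_1\}$ and $e'=\{v_3,v_4\}$. The number $\langle h_e,h_{e'}\rangle$ is a continuous function of the inner products of the four vectors involved. By regularity, given $v_1\in V_\sigma$, it converges in probability to a constant $S_\sigma$.

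**LEMMA 3.5** *If $m\ge2$ satisfies (3.7), then $S_\sigma>s-(1-s)/m$ for $\sigma=1,2$.*

**Proof.** Condition on $v_1\in V_\sigma$. Given $v_2$, the edges $e$ and $e'$ are independent and identically distributed. So, for any unit vector $\zeta=\zeta(v_2)$,

$$E\langle h_e,h_{e'}\rangle=E\big|E[h_e\mid v_2]\big|^2\ge\big(E\,\zeta'h_e\zeta\big)^2.$$

In particular $S_\sigma\ge0$. If $\langle\zeta,u(v_1)\rangle\to\alpha_1$ and $\langle\zeta,u(v_0)\rangle\to\alpha_0$ in probability, the definition of $h_e$ gives

$$S_\sigma\ge\frac{2\eta^2}{(1+\rho)^2},\qquad\eta=\alpha_0\alpha_1-\frac{\rho(\alpha_1-\alpha_0)^2}{2t}.\tag{3.10}$$

*Case $m=2$.* Take $\zeta=u(v_2)$. Then $\alpha_1=\rho$ and $\alpha_0=x_{3-\sigma}\in[\rho^2,\rho]$. Thus $\eta\ge\rho^3(1+\rho)/2$ and $S_\sigma\ge\rho^6/2$. The arithmetic–geometric mean inequality gives

$$1+\rho^6\ge6\cdot5^{-5/6}\rho>\tfrac32\rho\ge3s.$$

Hence $S_\sigma>(3s-1)/2$, as required.

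*Case $m\ge3$.* Put $k=m-1$. Since $1-s=(2-t^2)/(1+\rho)^2$, by (3.10) it suffices to prove

$$m(\rho^2-\eta^2)<1-t^2/2.\tag{3.11}$$

If $m\rho^2<1-t^2/2$, the bound $S_\sigma\ge0$ already proves the lemma. Otherwise $k\rho^2\ge t(1+3\rho)/2\ge2\rho t$. We may therefore assume $t/k\le\rho/2$, and then $x_\sigma\ge\rho/2$.

Let $\zeta$ be a unit vector in the direction of $Qu(v_2)$. Taking conditional expectations over $v_3$, and then over $v_1$, in the limits that define regularity, we obtain

$$\langle u(v_0),Qu(v_2)\rangle\to y,\qquad\langle u(v_1),Qu(v_2)\rangle\to x_\sigma,\qquad|Qu(v_2)|^2\to x_\sigma$$

in probability. Consequently,

$$\eta=y-\frac{\rho(x_\sigma-y)^2}{2tx_\sigma}\ge y-\frac{(x_\sigma-y)^2}t.$$

Write $(x_1+x_2)/2-y=tq$ and $|x_1-x_2|=2t\Delta$. Lemma 3.4 gives

$$0\le q\le q_k\le\tfrac4{13},\qquad\Delta\le\tfrac14,\qquad\rho-\tfrac12(x_1+x_2)\le t\big(\tfrac1k-\Delta\big).$$

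Since $2q+\Delta<1$,

$$\frac{\rho-\eta}t\le\frac1k-\Delta+q+(q+\Delta)^2\le B:=\frac1k+q_k+q_k^2.$$

Here $kB-1=\frac8{13}+\frac{64}{169k}<1$, so $tB<\rho$ and $\eta^2\ge(\rho-tB)^2$. Thus (3.11) follows from

$$1-2mBt+\big(2mB+mB^2-\tfrac12\big)t^2>0.$$

This quadratic in $t$ has negative discriminant exactly when $(kB-1)^2<(m+1)/(2m)$. The table verifies that inequality.

| $k$ | upper bound for $kB-1$ | its square | lower bound for $(m+1)/(2m)$ |
|---|---|---|---|
| $2$ | $0.81$ | $0.6561$ | $2/3$ |
| $3,4$ | $0.75$ | $0.5625$ | $3/5$ |
| $\ge5$ | $0.70$ | $0.49$ | $1/2$ |

The lemma follows. ∎

**Proof of Proposition 3.2.** Let $\Upsilon\in[0,2]$ be any subsequential limit of $\ell^{-1/2}E\max_{\mathcal E}\langle h_e,G\rangle$, and let $\pi_0$ be the law of the maximizer. The pairs with $\pi_0(e)\le p^{-3}$ have total mass at most $1/p$. Divide the others into $O(\ell)$ classes, on each of which $\pi_0$ varies by a factor of at most two. One class has mass at least $1/(C\ell)$.

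Apply Lemma 3.3 to that class. Along a further subsequence we obtain a regular set $\mathcal F$, with $|\mathcal F|=p^{1+d+o(1)}$, whose uniform law is at most $C\ell^2\pi_0$.

If $d\le1/2$, use Proposition 3.1 with independent uniform edges of $\mathcal F$ and let $w\downarrow0$. This gives $\Upsilon^2\le3<4-2s$.

Suppose $d>1/2$, and define $a$ as above. For $\epsilon>0$, the event $\mathcal B=\{\iota(v_1,v_3)\le a+\epsilon\}$ has probability bounded away from zero. Condition the edges $e=\{v_0,v_1\}$ and $e'=\{v_3,v_4\}$ on $\mathcal B$. They remain exchangeable by reversibility. Their marginal law is at most $C\ell^2\pi_0/P(\mathcal B)$, and $H(e)\le\log|\mathcal F|$.

Relative to two independent uniform oriented edges, the conditioned pair $((v_0,v_1),(v_4,v_3))$ has density $p^{\iota(v_1,v_3)}\mathbf 1_{\mathcal B}/P(\mathcal B)$. Hence $I(e;e')\le(a+\epsilon)\ell+O(1)$. Convergence in probability is preserved under this conditioning, so $E\langle h_e,h_{e'}\rangle\ge S-o(1)$, where $S=\min(S_1,S_2)$. Apply Proposition 3.1, let $n\to\infty$ and then let $\epsilon\downarrow0$. For all $w>0$ we obtain

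$$\Upsilon^2\le2\,\frac{1+d+wa}{1+w}\,\big(1+w(1-S)\big).\tag{3.12}$$

By (3.6), two cases remain.

*Case $d<1-a$.* There is a largest integer $m$ satisfying (3.7), and $m\ge2$ because $d>1/2$. Put $w=m/(m+1)$. Maximality of $m$ gives $d\le w(1-a)$, so the fraction in (3.12) is at most one. Lemma 3.5 gives $w(1-S)<1-s$. Hence $\Upsilon^2<4-2s$.

*Case $d=1-a$.* Every $m$ satisfies (3.7). Lemmas 3.4 and 3.5 give $x_1=x_2=\rho$ and $S\ge s$. Thus

$$\Upsilon^2\le\varphi(w):=2\,\frac{2-a+wa}{1+w}\,\big(1+w(1-s)\big),$$

and $\varphi(1)=4-2s$. ∎

We record what equality requires. If $\Upsilon^2=4-2s$, only the last case is possible, and $w=1$ must minimize $\varphi$. The equation $\varphi'(1)=0$ gives $a=s/(2-s)$. Together with (3.6), this shows that

$$a=\kappa,\qquad d=1-\kappa,\qquad x_1=x_2=\rho,\qquad H(v_0)=(1+o(1))\ell.\tag{3.13}$$

### 3.4 A proposition on the block population

**Proposition 3.3** *Fix $\rho,\theta\in(0,1)$, and let $P_0$ be the law of the sample under $N_p(0,\mathbf R_\rho)$. There is a finite family of normal populations such that, uniformly over the family,*

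$$\rho+[\theta c(\rho)-o(1)]\delta_n\le\rho(\mathbf R)\le\rho+C\delta_n,$$

*and the total variation distance between $P_0$ and the average of their sample laws tends to zero.*

**Proof.** We use a truncated second moment, a standard method in detection problems; see, for example, [2]. Under $P_0$, represent variable $i$ of block $l$ as $\sqrt\rho\,\xi_l+\sqrt t\,\varepsilon_i$, with independent standard normal $\xi_l$ and $\varepsilon_i$. It suffices to bound the total variation distance for $n$ observations of these latent variables.

Split each block into two halves of size $N$. Let $e=(l,i,j)$ consist of a block and one index from each of its halves. Define $P_e$ by giving $(\xi_l,\varepsilon_i,\varepsilon_j)$ the covariance matrix $\mathbf I+\tau\Gamma$, where

$$\tau=\frac{2\theta\delta_n}{\sqrt{1+2\rho}},\qquad\Gamma=\begin{pmatrix}\rho&\sqrt{\rho t}&\sqrt{\rho t}\\\sqrt{\rho t}&-\rho&1\\\sqrt{\rho t}&1&-\rho\end{pmatrix}.$$

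All other latent variables remain independent and standard normal. Variables $i$ and $j$ now have variance $1+\tau\rho$ and covariance $\rho+\tau[\rho^2+t(1+2\rho)]$. Their correlation is $\rho+\theta c(\rho)\delta_n+O(\delta_n^2)$. Every other correlation changes by $O(\delta_n)$.

Let $\mathcal T$ be one of $(l)$, $(l,i)$, $(l,j)$, $(l,i,j)$. Let $\Lambda_{\mathcal T}$ be the likelihood ratio of $P_e$ to $P_0$ for the $n$ observations of the latent variables indexed by $\mathcal T$. Let $\Gamma_{\mathcal T}$ be the corresponding principal submatrix of $\Gamma$. Under $P_e$, the variable $\log\Lambda_{\mathcal T}$ has variance $O(\ell)$ and mean

$$\frac n2\big[\tau\operatorname{tr}\Gamma_{\mathcal T}-\log\det(\mathbf I+\tau\Gamma_{\mathcal T})\big]=\theta^2\ell\,\frac{|\Gamma_{\mathcal T}|^2}{1+2\rho}+o(\ell).$$

Let $N_{\mathcal T}$ be the number of index tuples of the same type as $\mathcal T$. Direct calculation gives the following values.

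| $\mathcal T$ | $\lvert\Gamma_{\mathcal T}\rvert^2/(1+2\rho)$ | $N_{\mathcal T}$ |
|---|---|---|
| $(l)$ | $\kappa$ | $K=p^{\kappa+o(1)}$ |
| $(l,i)$ or $(l,j)$ | $2\rho/(1+2\rho)$ | $KN=p^{1+o(1)}$ |
| $(l,i,j)$ | $2-\kappa$ | $KN^2=p^{2-\kappa+o(1)}$ |

Let $\mathcal A_e$ be the event that $\Lambda_{\mathcal T}\le N_{\mathcal T}^\theta$ for all four choices of $\mathcal T$. Since $\theta^2<\theta$, Chebyshev's inequality gives $P_e(\mathcal A_e)\to1$. Let $\bar\Lambda$ be the average of $\Lambda_e\mathbf 1_{\mathcal A_e}$ over $e$. Then $E_0\bar\Lambda\to1$.

If $e$ and $e'$ lie in different blocks, then $E_0\Lambda_e\Lambda_{e'}=1$. Otherwise let $\mathcal T$ be their common part. Under $P_0$, given the variables indexed by $\mathcal T$, the ratios $\Lambda_e$ and $\Lambda_{e'}$ are independent and each has mean $\Lambda_{\mathcal T}$. Therefore

$$E_0\big[\Lambda_e\Lambda_{e'}\mathbf 1_{\mathcal A_e\cap\mathcal A_{e'}}\big]\le E_0\big[\Lambda_{\mathcal T}^2\mathbf 1\{\Lambda_{\mathcal T}\le N_{\mathcal T}^\theta\}\big]\le N_{\mathcal T}^\theta.$$

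For fixed $e$, the proportion of indices $e'$ containing $\mathcal T$ is $1/N_{\mathcal T}$. Hence $E_0\bar\Lambda^2\le1+\sum_{\mathcal T}N_{\mathcal T}^{\theta-1}\to1$, and $\bar\Lambda\to1$ in $L^2(P_0)$. The untruncated average differs from $\bar\Lambda$ by $o(1)$ in $L^1(P_0)$. This proves the proposition. ∎

### 3.5 Proofs of Theorems 2.1–2.4 and Corollary 2.1

**Proof of Theorem 2.1.** Take any sequence of populations. Passing to a subsequence, assume $\rho_n:=\rho(\mathbf R_n)\to\rho\in[0,1]$. Let $\mathcal E=\{e:r_e\ge\rho_n-C_0\delta_n\}$. With high probability, $r_e+n^{-1/2}T_e\le\rho_n$ for every $e\notin\mathcal E$. Since $E\max_{\mathcal E}Z_e\ge0$, Lemma 3.1 gives

$$\frac{L_n-\rho_n}{\delta_n}\le\ell^{-1/2}E\max_{e\in\mathcal E}Z_e+o_p(1).\tag{3.14}$$

If $\rho\in\{0,1\}$, the usual bound for a Gaussian maximum shows that the first term on the right is at most $2(1-\rho^2)+o(1)=c(\rho)+o(1)$.

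If $0<\rho<1$, then (3.5) holds and $Z_e=(1-r_e^2)\langle h_e,G\rangle$. Thus

$$E\max_{e\in\mathcal E}Z_e=(1-\rho^2)\,E\max_{e\in\mathcal E}\langle h_e,G\rangle+o(\sqrt\ell).\tag{3.15}$$

Proposition 3.2 bounds this by $[c(\rho)+o(1)]\sqrt\ell$. Since $c(\rho_n)\to c(\rho)$, the theorem follows. ∎

**Proof of Theorem 2.2.** Theorem 2.1 gives the upper bound. Fix $\theta\in(0,1)$ and $\epsilon>0$. By (3.1), the event $L_n\ge\rho+[\theta c(\rho)-\epsilon]\delta_n$ has probability tending to one under the mixture in Proposition 3.3. The same is then true under $P_0$. Let $\theta\uparrow1$ and $\epsilon\downarrow0$. ∎

**Proof of Theorem 2.3.** Suppose the conclusion fails along a subsequence. By (3.14), (3.15) and the hypothesis, equality holds in Proposition 3.2. Along a further subsequence there is therefore a regular graph satisfying (3.13).

Put $N_1=\lceil p^{1-\kappa-\epsilon}\rceil$. Suppose that fewer than $p^\kappa$ groups have been chosen, and let $U$ consist of both copies of their indices. Then $|U|\le4p^{1-\epsilon}$ and

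$$H(v_0)\le\log2+\nu(U)\log(4p^{1-\epsilon})+(1-\nu(U))\log(2p).$$

By (3.13), $\nu(U)=o(1)$ uniformly over such sets $U$. Hence a vertex drawn from $\nu$ has the following properties with high probability.

- At most half of its neighbours lie in $U$.
- Its degree is at least $2N_1$, because $d=1-\kappa$.
- The average of $|\langle u(v),u(v')\rangle-\rho|$ over ordered pairs of its neighbours is at most $\epsilon/8$, because $x_1=x_2=\rho$.

For such a vertex, the average over distinct neighbours outside $U$ is at most $\epsilon$. Some set of $N_1$ of these neighbours also has average at most $\epsilon$, and it forms a new group. For large $n$ the construction continues until there are at least $p^\kappa$ groups. This is a contradiction. ∎

**Proof of Theorem 2.4.** For large $n$, the function $r\mapsto r+c(r)\delta_n$ is increasing on $[-1/4,1]$. So Theorem 2.1 controls the type I error in (i), and (3.1) controls the type II error.

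For (ii), choose $\theta<1$ with $\theta c(\rho)>b$. For large $n$ the populations in Proposition 3.3 belong to $H_1$, while $\mathbf R_\rho$ belongs to $H_0$. The risk of any test is at least one minus the total variation distance in that proposition. The test that never rejects has risk one. ∎

**Proof of Corollary 2.1.** By Theorem 2.1 and (3.1), with high probability and uniformly in the population,

$$-\frac\epsilon2\le\frac{L_n-\rho(\mathbf R)}{\delta_n}\le c(\rho(\mathbf R))+\frac\epsilon2.$$

In particular $c(L_n)=c(\rho(\mathbf R))+o_p(1)$, and the first assertion follows.

For the second, use Proposition 3.3 with $\theta c(\rho)>c(\rho)-\epsilon$. Consider the event $\check\rho>\rho+[c(\rho)/2-\epsilon]\delta_n$. On this event the error exceeds the stated amount under $P_0$. On its complement, for large $n$, the error exceeds that amount under every population in the mixture. The probabilities of these two events, under $P_0$ and under the mixture respectively, sum to $1-o(1)$. ∎
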